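# Random Field Models for Variance Matrices: Stationary Inverse Wishart Fields in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse Wishart autoregression of Fox and West is built by gluing overlapping inverse Wishart blocks along a line. Gluing fails on a lattice with cycles, and its natural substitute, the G-Wishart distribution, changes when the region is enlarged. We show that in two dimensions the G-Wishart nevertheless defines a single random field with short-range dependence. We assume that the graph has finite range, that the degree of freedom parameter exceeds 2, and that the standardized scale matrix has eigenvalues bounded away from zero. Dependence between neighbors may be arbitrarily strong. Expected canonical correlations then decay exponentially with distance, boundary effects decay at a stretched exponential rate, and the infinite-volume limit exists and is unique. Every nonsingular parameterization of the first-order autoregression thus yields a stationary, mixing field of variance matrices on $\mathbb Z^2$ in which adjacent matrices have exactly the autoregression's joint law. We also bound the range of dependence and show that ratios of normalizing constants are determined locally.

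*Keywords:* G-Wishart distribution, hyper-inverse Wishart distribution, multivariate stochastic volatility, spatial mixing, stationary random field.

## 1. Introduction

Variance matrices that change over space, or over space and time, arise in imaging, disease mapping and the analysis of sensor arrays. A useful model for them should (i) have interpretable margins and allow strong local dependence; (ii) describe one stationary process, whatever window is observed; and (iii) forget distant values quickly enough for local computation to be valid.

In discrete time, Fox and West (2011) introduced the IW-AR(1) process
$$\Sigma_t=\Psi_t+\Upsilon_t\Sigma_{t-1}\Upsilon_t',$$
in which consecutive $q\times q$ matrices are the diagonal blocks of a $2q\times2q$ inverse Wishart matrix. They obtained stationarity by construction and proved exponential forgetting of the conditional mean in special cases. They named spatial-temporal modeling as a motivation and hyper-inverse Wishart extensions as a direction for research.

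Their construction needs a decomposable graph, and a square lattice is not decomposable. On a finite lattice the same local margins are supplied by the G-Wishart distribution (Roverato, 2002; Atay-Kayis and Massam, 2005), which is used as a prior for lattice data by Dobra, Lenkoski and Rodriguez (2011). However, its determinant factor and its positive definiteness constraint couple all sites. It is not evident that these laws converge as the region grows, or that strong local dependence does not create long-range dependence. We know of no earlier result on either question for lattices.

We settle both questions in the plane, for finite-range graphs, degrees of freedom greater than 2, and uniformly positive definite standardized scale. These conditions include every nonsingular IW-AR(1) parameterization. The mechanism is that each distance scale on which a planar Gaussian field remains strongly correlated contributes comparably to the variance at a site. Inverse Wishart margins have finite mean, so this cannot continue on all scales. Log-concavity then converts weak correlation on one scale into exponential decay.

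Section 2 defines the models, Section 3 states their properties, and Section 4 treats normalizing constants. Section 5 discusses related work and Section 6 gives final comments. The longer proofs are appended.

For index sets $A,B$, we write $\Sigma_A$ for a principal submatrix and $\Sigma_{B|A}=\Sigma_B-\Sigma_{BA}\Sigma_A^{-1}\Sigma_{AB}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the Loewner order.

## 2. Inverse Wishart Random Fields

### 2.1. Construction

Place $q$ vertices at each site of $\mathbb Z^2$, giving the vertex set $\mathbb V=\mathbb Z^2\times\{1,\dots,q\}$. Let $|i-j|$ be the sup-norm distance between the sites of vertices $i$ and $j$, and let $V_R$ be the set of vertices within distance $R$ of the origin. We assume throughout that:

- **(H1)** $G$ is a graph on $\mathbb V$ whose edges satisfy $|i-j|\le1$.
- **(H2)** $D$ is a symmetric matrix indexed by $\mathbb V$, with unit diagonal, such that $D_V\succeq\epsilon I$ for some $\epsilon>0$ and all finite $V$.
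- **(H3)** $n>0$.

Any graph of finite range satisfies (H1) after square blocks of sites are merged. The unit diagonal in (H2) is a choice of units.

For finite $V\subset\mathbb V$, consider the positive definite matrices $K$ indexed by $V$ with $K_{ij}=0$ whenever $i\ne j$ are not adjacent in $G$. Give the free entries the G-Wishart density
$$p_V(K)=Z_V(G)^{-1}\,|K|^{n/2}\exp\{-\tfrac n2\operatorname{tr}(D_VK)\},\tag{2.1}$$
which has $n+2$ degrees of freedom and scale $nD_V$. Set $\Sigma=K^{-1}$. The variance matrix $\Sigma_x$ at site $x$ is the corresponding diagonal block of $\Sigma$.

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $(n,q,\epsilon)$.

### 2.2. Innovations

Let $A\subset V$ be complete in $G$. Replacing $K_A$ by its Schur complement $\Sigma_A^{-1}$ is a change of variables with unit Jacobian, and it factorizes (2.1). Hence
$$\Sigma_A\sim \mathrm{IW}(n+2,nD_A),\quad\text{independently of the entries of }K\text{ outside }A\times A.\tag{2.2}$$
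The convention is that of Fox and West, so $E\Sigma_A=D_A$.

For $B\subset V\setminus A$, put $\Upsilon_{B|A}=\Sigma_{BA}\Sigma_A^{-1}$ and $\Psi_{B|A}=\Sigma_{B|A}$. These are submatrices of $-K_{V\setminus A}^{-1}K_{V\setminus A,A}$ and $K_{V\setminus A}^{-1}$. Therefore
$$\Sigma_B=\Psi_{B|A}+\Upsilon_{B|A}\Sigma_A\Upsilon_{B|A}',\qquad(\Upsilon_{B|A},\Psi_{B|A})\text{ independent of }\Sigma_A.\tag{2.3}$$

### 2.3. Special Case of the IW-AR Field

Let $G$ join all vertices at the same site or at nearest-neighbor sites. Take any IW-AR(1) parameters $(n,S,F)$ with $S$ and $S-FSF'$ positive definite. A linear change of coordinates at each site reduces to $S=I$, and then $\rho=\|F\|<1$.

Let $\zeta_t$ be a stationary vector autoregression with variance $I$ and coefficient $F/\rho$. Let $D^*$ be the covariance of the field $x\mapsto\zeta_{x_1+x_2}$, and set
$$D=(1-\rho)I+\rho D^*,$$
with $D=I$ if $\rho=0$. Then (H2) holds with $\epsilon=1-\rho$. In the original coordinates, (2.2) gives, for either coordinate vector $e$,
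$$\begin{pmatrix}\Sigma_x&\Sigma_{x,x+e}\\ \Sigma_{x+e,x}&\Sigma_{x+e}\end{pmatrix}\sim\mathrm{IW}_{2q}\left(n+2,\;n\begin{pmatrix}S&SF'\\FS&S\end{pmatrix}\right).\tag{2.4}$$

This is the defining law of the IW-AR(1) process. When $V$ is an interval of one row, the hyper Markov property (Dawid and Lauritzen, 1993) recovers that process exactly. Different matrices $F$ may be used along the two axes whenever they extend to a stationary $D$ satisfying (H2).

## 3. Theoretical Properties

### 3.1. Exponential Forgetting

Given $K$, let $X\sim N(0,\Sigma)$. Write $r(A,B)$ for the largest canonical correlation between $X_A$ and $X_B$. It is a function of the random matrix $K$.

**Theorem 3.1.** *Under (H1)–(H3) there is a finite $\xi=\xi(n,q,\epsilon)$ such that, for every finite $V$ and all $A,B\subset V$ at distance at least $R$,*
$$E\,r(A,B)\le |A|\,e^{2-R/\xi}.\tag{3.1}$$
*Consequently, for vertices $i,j$ and distinct sites $x,y$,*
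$$E|\Sigma_{ij}|\le Ce^{-c|i-j|},\qquad E\operatorname{tr}(\Sigma_{yx}\Sigma_x^{-1}\Sigma_{xy})\le Ce^{-c|x-y|}.\tag{3.2}$$

*Proof.* See Appendix B. ∎

For the IW-AR field with $S=I$, the last expectation equals $E\|\Upsilon_{y|x}\|_F^2$, by (2.3). The same representation gives
$$E[\Sigma_y\mid\Sigma_x]-I=E[\Upsilon_{y|x}(\Sigma_x-I)\Upsilon_{y|x}'\mid\Sigma_x].$$
Hence
$$\|E[\Sigma_y\mid\Sigma_x]-I\|\le Ce^{-c|x-y|}\,\|\Sigma_x-I\|,$$
however close $\rho$ is to 1.

### 3.2. Boundary Effects

Theorem 3.1 concerns correlations under a realized $K$. The next result concerns the law of $K$ itself. Let $\mathcal F_R$ be generated by the entries of $K$ outside $V_R\times V_R$, and let $E_V$ denote expectation under $p_V$.

**Theorem 3.2.** *Assume (H1)–(H3). Let $R\ge2$, let $V\supset V_{2R}$ be finite, and let $g$ be a bounded function of $K_{V_R}$ that is 1-Lipschitz in the Frobenius norm. Then*
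$$E_V\big|E_V[g\mid\mathcal F_{2R}]-E_{V_{2R}}\,g\big|\le C\exp(-cR^{1/7}).$$

*Proof.* See Appendix C. ∎

### 3.3. Stationarity

**Theorem 3.3.** *Under (H1)–(H3), the finite-dimensional laws of $(K,\Sigma)$ converge as $V\uparrow\mathbb V$, to a limit that does not depend on the sequence of regions. In the limit:*

1. *$\Sigma_{ij}=\lim_{B\uparrow\mathbb V}(K_B^{-1})_{ij}$ almost surely.*
2. *Statements (2.2), (2.3), (3.1) and (3.2) hold for finite sets.*
3. *$|\operatorname{Cov}(g,h)|\le C\|h\|_\infty\exp(-cR^{1/7})$ for $g$ as in Theorem 3.2 and every bounded $\mathcal F_{2R}$-measurable $h$.*

*If $G$ and $D$ are translation invariant, the limit is stationary and mixing. In particular, every parameterization in Section 2.3 defines a stationary, mixing field $\{\Sigma_x\}$ with margins $\mathrm{IW}_q(n+2,nS)$ and adjacent pairs (2.4).*

*Proof.* The entries are tight by Lemma A.1. By Theorem 3.2, the values of $E_Vg$ for two regions containing $V_{2R}$ differ by at most $2C\exp(-cR^{1/7})$. So the law of $K$ converges to a unique limit. The same theorem gives (3) in finite regions. The bound passes to the limit for continuous $h$ depending on finitely many entries, and then to bounded $h$ by approximation.

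For $B\subset V$ we have $K_B^{-1}=\Sigma_{B|V\setminus B}$. Hence $E\operatorname{tr}K_B^{-1}\le|B|$, and $K_B$ remains nonsingular in the limit. The matrix $\Sigma_B-K_B^{-1}$ is non-negative definite, with $i$th diagonal entry $r(\{i\},V\setminus B)^2\Sigma_{ii}$. By (3.1), Lemma A.1 and Hölder's inequality, this entry tends to zero in mean as $B\uparrow\mathbb V$, uniformly in $V\supset B$.

In the limit field, the matrices $K_B^{-1}$, padded with zeros, increase with $B$ and have diagonal means at most 1. They therefore converge entrywise. Together with the uniform approximation, this gives (1) and the joint convergence of $(K,\Sigma)$.

The statements in (2) involve finitely many entries at a time and pass to the limit. Uniqueness gives stationarity, and (3) gives mixing of $K$. By (1), $\Sigma$ is a translation-equivariant function of $K$, so $(K,\Sigma)$ is mixing. ∎

In the stationary limit, ergodicity and (2.2) give $\sup_i\Sigma_{ii}=\infty$ almost surely. Thus $K$ has no spectral gap at zero, and the usual decay bounds for inverses of banded matrices do not yield (3.2).

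### 3.4. Range of Dependence

**Theorem 3.4.** *Assume (H1)–(H3), with $G$ and $D$ translation invariant. In the limit field, (3.1) holds with $\xi\le\exp(C_0/\epsilon)$, where $C_0$ depends only on $n$ and $q$. For the IW-AR field this reads $\log\xi\le C_0/(1-\rho)$.*

*Proof.* See Appendix D. ∎

## 4. Local Computation of Normalizing Constants

Bayesian comparison of graphs that differ in one edge $e$ requires the prior ratio $Z_V(G-e)/Z_V(G)$. This is a well-known computational bottleneck (Mohammadi, Massam and Letac, 2023).

**Corollary 4.1.** *Under (H1)–(H3), if $e$ has an endpoint at the origin, $R\ge2$ and $V\supset V_{2R}$, then*
$$\left|\frac{Z_V(G-e)}{Z_V(G)}-\frac{Z_{V_{2R}}(G-e)}{Z_{V_{2R}}(G)}\right|\le C\exp(-cR^{1/7}).$$

*Proof.* For $e=\{i,j\}$, each ratio is the marginal density of $K_{ij}$ at zero. By (2.2), $K_{ij}$ is the sum of $(\Sigma_e^{-1})_{ij}$ and an independent variable. The first term has the law of $a_+Y_+-a_-Y_-$, where $Y_\pm$ are independent $\chi^2_{n+3}$ variables and
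$$a_\pm=\{2n(1\pm D_{ij})\}^{-1}\ge1/(4n).$$
Its characteristic function is $O(|t|^{-n-3})$, so the density of $K_{ij}$ is $C$-Lipschitz.

Apply Theorem 3.2 to a triangular kernel of width $w$ evaluated at $K_{ij}$. The difference of the ratios is at most $Cw+Cw^{-2}\exp(-cR^{1/7})$. Optimizing over $w$ finishes the proof. ∎

A window of radius $O(\log^7(1/\delta))$ therefore gives the ratio to within $\delta$, whatever the size of the region.

## 5. Related Models

**Other matrix fields.** Inverting sums of outer products of Gaussian processes gives inverse Wishart margins with integer degrees of freedom (Wilson and Ghahramani, 2011). That construction does not prescribe the pair law (2.4) and does not address the G-Wishart prior. Barraquand and Ouyang (2025) study stationary inverse Wishart polymers, which are directed models driven by independent matrices. Smith, Wakefield and Dobra (2015) use a sign-truncated G-Wishart on finite spatial graphs.

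**Sigma models.** Suppose $q=1$ and the off-diagonal entries in (2.1) are frozen at negative constants. One then obtains the hyperbolic sigma models, including, at $n=-1$, the law of Sabot, Tarrès and Zeng (2017). For models of this family, Bauerschmidt, Crawford, Helmuth and Swan (2021) and Crawford (2019) prove polynomial decay in the plane, and Disertori, Durán Fernández and Fresta (2026) prove exponential decay at weak coupling. For classical $O(N)$ models, exponential decay at all couplings is proved by OpenAI (2026) for $N\ge3$ and by Ding, Huang and Yang (2026) for $N=3$. Those results concern fixed ferromagnetic couplings. In (2.1) the couplings are dependent, unbounded and of both signs, and they form matrices when $q>1$. Our proofs use no sign condition.

**Sources of the methods.** Identity (A.1) below is the IMS localization formula (Simon, 1983). Logarithmic cutoffs are standard in Mermin–Wagner arguments (McBryan and Spencer, 1977). Passing from one scale to all scales by fractional moments follows Aizenman et al. (2001), and deriving concentration from the Prékopa–Leindler inequality follows Maurey (1991). Proving uniqueness by coupling under a convex potential is an idea of Funaki and Spohn (1997). We combine it with the coupling of Knothe (1957) and the hole-filling iteration of elliptic regularity theory.

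## 6. Final Comments

In the plane, the overlapping-block construction extends to a stationary field without any further restriction on its parameters. We do not claim that the rows of this field are Markov. For graphs that are sparse within sites, the sparsity belongs to the joint precision matrix $K$, and not to $\Sigma_x^{-1}$.

Several questions remain open. We expect that the exponent $1/7$ can be replaced by 1, and we have no lower bound matching Theorem 3.4. Our proofs do not cover $-2<n\le0$, where the margins have infinite mean. Lemma B.1 uses dimension two in an essential way. By analogy with Bauerschmidt, Crawford and Helmuth (2021), strong local dependence may produce long-range dependence in dimension three.

## Appendix A. Preliminary Bounds

We use three standard facts (Prékopa, 1973; Borell, 1974).

- Marginals of log-concave densities are log-concave.
- A non-negative log-concave variable $Y$ satisfies $P(Y>t\,EY)\le Ce^{-ct}$, with absolute constants.
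- (Prékopa–Leindler.) If non-negative measurable functions satisfy $h((y+\tilde y)/2)^2\ge f(y)\tilde f(\tilde y)$ for all $y,\tilde y$, then $(\int h)^2\ge\int f\int\tilde f$.

By (H3), $p_V$ is log-concave. Put $m=9q$, so that each vertex has fewer than $m$ neighbors. Let $\Delta=\operatorname{diag}(K_{ii})$ and $\kappa_i=K_{ii}\Sigma_{ii}$. Since $|K_{ij}|\le(K_{ii}K_{jj})^{1/2}$, we have $K\preceq m\Delta$.

For $\chi:V\to[0,1]$, set $\Gamma_i=\frac12\sum_{j\sim i}(\chi_i-\chi_j)^2$, and regard $\chi$ and $\Gamma$ as diagonal matrices. For $M\succeq0$,
$$\begin{aligned}\operatorname{tr}(\chi K\chi M)&=\operatorname{tr}(\chi^2KM)-\tfrac12\sum_{i,j}(\chi_i-\chi_j)^2K_{ij}M_{ij}\\&\le\operatorname{tr}(\chi^2KM)+\sum_i\Gamma_iK_{ii}M_{ii},\end{aligned}\tag{A.1}$$
because $2|K_{ij}M_{ij}|\le K_{ii}M_{ii}+K_{jj}M_{jj}$.

**Lemma A.1.** *Let $p=1+n/4$. Uniformly in $V$ and $i$,*
$$P(K_{ii}>t)\le Ce^{-ct},\qquad E\Sigma_{ii}^p\le C,\qquad E\kappa_i^p\le C.$$
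*Moreover, $E\kappa_i\le EK_{ii}$ and $E(KD)_{ii}\le(n+2+m)/n$.*

*Proof.* In the integral of (2.1), multiply row and column $i$ by $t$. The Jacobian is $t^{2+\deg i}$, and $|K|^{n/2}$ is multiplied by $t^n$. Differentiating at $t=1$ gives $nE(KD)_{ii}=n+2+\deg i$. By (A.1) with $M=D_V$,
$$\epsilon\sum_j\chi_j^2\,EK_{jj}\le\frac{n+2+m}{n}\sum_j\chi_j^2+\sum_j\Gamma_j\,EK_{jj}.\tag{A.2}$$
Take $\chi_j=e^{-\eta|j-i|}$, with $\eta=\eta(q,\epsilon)$ so small that $\Gamma_j\le\epsilon\chi_j^2/2$. Then $EK_{ii}\le C$, and log-concavity gives the tail bound.

By (2.2), $n/\Sigma_{ii}$ is chi-squared with $n+2$ degrees of freedom, so $E\Sigma_{ii}^p\le C$. Also $\kappa_i=1+b_i\Sigma_{ii}$, where $b_i=K_{ii}-1/\Sigma_{ii}$ lies in $[0,K_{ii}]$ and is independent of $\Sigma_{ii}$. This bounds $E\kappa_i^p$ and gives $E\kappa_i=EK_{ii}-2/n$. ∎

**Lemma A.2.** *Let $U\subset N\subset V$, with $\chi=1$ on $U$ and $\chi=0$ outside $N$. Put $\gamma=\lambda_{\max}(\Gamma\Delta\Sigma)$. Then*
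$$\Sigma_U\preceq(1+\gamma)\Sigma_{U|V\setminus N},\qquad\text{equivalently}\qquad r(U,V\setminus N)^2\le\frac{\gamma}{1+\gamma}.$$

*Proof.* Let $v\neq0$ be supported on $U$. Put $f=\Sigma v$ and $\sigma=v'\Sigma v=f'Kf$. Since $\Gamma\Delta\preceq\gamma K$, (A.1) with $M=ff'$ gives $(\chi f)'K(\chi f)\le(1+\gamma)\sigma$. The vector $\chi f$ is supported on $N$, and $v'\chi f=\sigma$. By the Cauchy–Schwarz inequality,
$$\sigma^2\le(v'K_N^{-1}v)(1+\gamma)\sigma.\qquad∎$$

For nonempty $W$ disjoint from $L$, define
$$\Lambda(W|L)=\lambda_{\max}(\Delta_W\Sigma_{W|L}),\qquad\Lambda(W)=\Lambda(W|\emptyset).$$
Then $1\le\Lambda(W|L)\le\Lambda(W)\le\sum_{i\in W}\kappa_i$. The norm of a non-negative definite block matrix is at most the sum of the norms of its diagonal blocks, so $\Lambda(\cdot|L)$ is subadditive.

## Appendix B. Proof of Theorem 3.1

Tile $\mathbb Z^2$ by squares of side $\ell$. A *cell* is the set of vertices of $V$ in one square. For a cell $U$, let $U^+$ be its union with the eight surrounding cells.

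### B.1. Weak Correlation on One Scale

**Lemma B.1.** *For every $a>0$ there is $\ell=\ell(a,n,q,\epsilon)$ such that $E\Lambda(W)\le a\ell^2$ for every nonempty cell $W$.*

*Proof.* Suppose $|i-j|=R\ge2$. Take $\chi_k=(1-\log_+|k-i|/\log R)_+$. In two dimensions, $\sum_k\Gamma_k\le C/\log R$. Since $\gamma\le\sum_k\Gamma_k\kappa_k$, Lemmas A.1 and A.2 give, for all $i,j$,
$$E\,r(\{i\},\{j\})^2\le C/\log(2+|i-j|).$$

The entries of $\Delta^{1/2}\Sigma\Delta^{1/2}$ have absolute values $r(\{i\},\{j\})(\kappa_i\kappa_j)^{1/2}$. Split $W$ according to whether $\kappa_i\le t$. Bounding one part by its Frobenius norm and the other by its trace,
$$\Lambda(W)\le t\Big\{\sum_{i,j\in W}r(\{i\},\{j\})^2\Big\}^{1/2}+\sum_{i\in W}\kappa_i1\{\kappa_i>t\}.$$
Thus $E\Lambda(W)\le C\ell^2\{t(\log\ell)^{-1/2}+t^{1-p}\}$. Choose $t$ large, and then $\ell$. ∎

### B.2. Products of Conditional Variances

Set $s=\min\{1/2,\;n/(4m+4)\}$.

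**Lemma B.2.** *Let $W_t,L_t\subset V$, $t=1,\dots,k$, be fixed sets such that $W_t\neq\emptyset$ and $W_t\cap L_t=\emptyset$, with $L_t\cup W_t\subset L_{t+2}$ for $t\le k-2$. Then $g=\sum_t\log\Lambda(W_t|L_t)$ satisfies*
$$Ee^{\pm s(g-Eg)}\le16^{sk}.$$

*Proof.* For positive definite $P,\tilde P$, let $\mu_a$ be the eigenvalues of $P^{-1}\tilde P$. Define $d(P,\tilde P)=\max_a|\log\mu_a|$ and
$$J(P,\tilde P)=\log\Big|\frac{P+\tilde P}2\Big|-\frac12\log|P\tilde P|=\sum_a\log\cosh\Big(\frac{\log\mu_a}{2}\Big).$$
Both are unchanged when both matrices are inverted, and $d\le2J+2\log2$.

Take any ordered partition of $V$. Let $P_a(K)$ be the inverse of the conditional variance of part $a$ given the earlier parts. Then $|K|=\prod_a|P_a(K)|$. Each $P_a(K)$ is a Schur complement in a principal submatrix of $K$, so it is concave in $K$ for the Loewner order. Hence
$$J(K,\tilde K)\ge\sum_aJ\big(P_a(K),P_a(\tilde K)\big).\tag{B.1}$$

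For the indices $t$ of one parity, there is an ordered partition in which each $W_t$ is a part and $L_t$ is the union of the earlier parts. So the terms $J(\Sigma_{W_t|L_t},\tilde\Sigma_{W_t|L_t})$ of that parity sum to at most $J(K,\tilde K)$.

Next, color $G$ properly with $m$ colors. On a color class $K$ is diagonal. Placing each class last in (B.1) and summing over classes gives $J(\Delta,\tilde\Delta)\le mJ(K,\tilde K)$.

When $K$ is replaced by $\tilde K$, the change in $\log\Lambda(W|L)$ is at most $d(\Delta_W,\tilde\Delta_W)+d(\Sigma_{W|L},\tilde\Sigma_{W|L})$. The sets $W_t$ of one parity are disjoint, so
$$|g(K)-g(\tilde K)|\le(4m+4)J(K,\tilde K)+k\log16.$$
For $K,\tilde K$ in the support of $p_V$,
$$p_V\Big(\frac{K+\tilde K}2\Big)^2=e^{nJ(K,\tilde K)}p_V(K)p_V(\tilde K)\ge16^{-sk}\,p_V(K)e^{sg(K)}\,p_V(\tilde K)e^{-sg(\tilde K)}.$$
The Prékopa–Leindler inequality gives $Ee^{sg}\,Ee^{-sg}\le16^{sk}$. Apply Jensen's inequality to either factor. ∎

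### B.3. From One Scale to All Scales

Define $a_0=a_0(n,q)$ by $72(8ma_0)^s=e^{-1}$.

**Lemma B.3.** *Let $A,B\subset V$ be at distance at least $R$. Suppose $E\log\Lambda(W)\le\log(a_0\ell^2)$ for every nonempty cell $W$ within distance $R$ of $A$. Then (3.1) holds with $\xi=\ell$.*

*Proof.* Let $k=\lfloor R/\ell\rfloor-1$. We may assume $k\ge1$, since otherwise the bound is trivial. Fix $K$ and a linear combination $Y$ of $X_B$ with unit variance. Define the variance of $Y$ explained by $U$ beyond $L$:
$$\mathcal I(U|L)=\operatorname{Var}E[Y\mid X_{L\cup U}]-\operatorname{Var}E[Y\mid X_L]\in[0,1].$$

*One step.* Let $L$ be a union of cells and let $U\not\subset L$ be a cell, with $L\cup U^+$ disjoint from $B$. Take $\chi_i=(1-\delta_i/\ell)_+$, where $\delta_i$ is the distance from $i$ to the square of $U$, and let $N=\{\chi>0\}$. All neighbors of $N$ lie in $U^+$. Also $\Gamma_i\le m/(2\ell^2)$, and $\Gamma$ vanishes outside $U^+$.

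By the Markov property, $E[Y\mid X_{L\cup U^+}]$ involves no $X_i$ with $i\in N$. So $E[Y\mid X_{L\cup U^+}]-E[Y\mid X_L]$ is a combination of the residuals $X_i-E[X_i\mid X_L]$ with $i\notin N$. Its variance is $\mathcal I(U^+|L)$, and its projection on the residuals in $U$ has variance $\mathcal I(U|L)$.

The residual field has precision $K_{V\setminus L}$. Lemma A.2, applied to this field, gives
$$\mathcal I(U|L)\le\frac{\gamma}{1+\gamma}\,\mathcal I(U^+|L),\qquad\gamma\le\frac m{2\ell^2}\sum_W\Lambda(W|L),$$
where $W$ ranges over the cells of $U^+$ not contained in $L$. Since $\mathcal I(U^+|L)=\mathcal I(U|L)+\mathcal I(U^+|L\cup U)$,
$$\mathcal I(U|L)\le\frac m{2\ell^2}\sum_W\Lambda(W|L)\,\mathcal I(U^+|L\cup U).$$

For each $W$, list the eight cells around $U$, putting $W$ first if $W\ne U$. Expand $\mathcal I(U^+|L\cup U)$ by adding these cells one at a time, and discard the terms whose cell is empty or already in $L$. This bounds $\mathcal I(U|L)$ by a sum of at most 72 terms
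$$\frac m{2\ell^2}\Lambda(W|L)\,\mathcal I(U^*|L^*),\qquad\text{with }L\cup U\subset L^*\text{ and }W\subset L^*\cup U^*.\tag{B.2}$$

*Iteration.* Let $U^1,\dots,U^h$ be the cells meeting $A$, so that $h\le|A|$. Then
$$r(A,B)^2\le\sup_Y\sum_{a=1}^h\mathcal I(U^a\mid U^1\cup\dots\cup U^{a-1}).$$
Apply (B.2) $k$ times to each summand, and bound the final factor $\mathcal I$ by 1. Every vertex involved is at distance less than $(k+1)\ell\le R$ from $A$, so $B$ is never reached.

We obtain a bound for $r(A,B)^2$ by a sum of at most $h\,72^k$ products
$$\prod_{t=1}^k\frac m{2\ell^2}\Lambda(W_t|L_t).$$
The sets depend on neither $K$ nor $Y$. By the inclusions in (B.2), they satisfy $L_t\cup W_t\subset L_{t+2}$. Since $r\le r^{2s}$ and $z\mapsto z^s$ is subadditive, Lemma B.2 gives
$$E\,r(A,B)\le h\,72^k(8ma_0)^{sk}=he^{-k}\le|A|\,e^{2-R/\ell}.\qquad∎$$

Lemma B.1 with $a=a_0$, Jensen's inequality and Lemma B.3 prove (3.1). For (3.2), note that
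$$|\Sigma_{ij}|=r(\{i\},\{j\})(\Sigma_{ii}\Sigma_{jj})^{1/2},\qquad\Sigma_{yx}\Sigma_x^{-1}\Sigma_{xy}\preceq r(x,y)^2\Sigma_y.$$
Now apply Hölder's inequality, Lemma A.1 and $r\le1$. ∎

## Appendix C. Proof of Theorem 3.2

### C.1. A Coupling Inequality

The Knothe coupling of two laws on $\mathbb R^N$ generates their coordinates in order. It uses conditional quantile functions and a common sequence of independent uniform variables.

**Lemma C.1.** *Let $f,\tilde f$ be continuous log-concave densities that are continuously differentiable where positive, and whose scores have a finite moment of some order greater than 1. Their Knothe coupling $(Y,\tilde Y)$ satisfies, for every $k$,*
$$E\big[(Y_k-\tilde Y_k)\{\partial_k\log f(Y)-\partial_k\log\tilde f(\tilde Y)\}\big]\ge0.$$

*Proof.* Log-concave laws have all moments, so every product of a coordinate and a score is integrable. Condition on the first $k-1$ uniforms. The density $f$ is absolutely continuous along lines. By Fubini's theorem, the conditional density $f_k$ of $Y_k$ is almost surely absolutely continuous, with score $E[\partial_k\log f(Y)\mid Y_1,\dots,Y_k]$.

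Let $y$ be the quantile function of $f_k$ and put $h=f_k\circ y$. Then $\dot y=1/h$, the derivative $\dot h$ is that score, and $h(0+)=h(1-)=0$. Define $\tilde y,\tilde h$ likewise. The conditional expectation in question is
$$\int_0^1(y-\tilde y)\,d(h-\tilde h)=\int_0^1\frac{(h-\tilde h)^2}{h\tilde h}\,dv\ge0.$$

It remains to justify the integration by parts. By monotonicity of the quantile functions, the boundary term at $v\le1/2$ is at most
$$\int_0^v\big\{|y|+|\tilde y|+|y(\tfrac12)|+|\tilde y(\tfrac12)|\big\}\big(|dh|+|d\tilde h|\big),$$
which tends to zero with $v$. The other endpoint is treated in the same way. ∎

### C.2. Nested Boxes

Let $K\sim p_V$ and $\tilde K\sim p_{V_{2R}}$. Conditionally on $\mathcal F_{2R}$, join $K_{V_{2R}}$ and $\tilde K$ by the Knothe coupling. Order the free entries from the outside inward, so that for each $j$ the entries in $V_j\times V_j$ come last. The matrix $\tilde K$ is independent of $\mathcal F_{2R}$, so it suffices to prove
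$$E\|K_{V_R}-\tilde K_{V_R}\|_F\le C\exp(-cR^{1/7}).\tag{C.1}$$

In this appendix, for $R<j\le2R$, write
$$\Sigma_j=\Sigma_{V_j}=(K_{V_j}-M_j)^{-1}.$$
Here $0\preceq M_j\preceq K_{V_j}$, and $M_j$ is supported on the ring $\partial_j=V_j\setminus V_{j-1}$. Tildes denote the same objects for $\tilde K$. Put
$$H_j=K_{V_j}-\tilde K_{V_j},\qquad T_j=M_j-\tilde M_j.$$

Let $\mathcal G_j$ be generated by the entries of both matrices outside $V_j\times V_j$. Then $T_j$ is $\mathcal G_j$-measurable. Given $\mathcal G_j$, each of $K_{V_j}$ and $\tilde K_{V_j}$ has its usual conditional law given its own outer entries.

Define twice the symmetrized Gaussian relative entropy by
$$\Theta(P,\tilde P)=\operatorname{tr}(P^{-1}\tilde P+\tilde P^{-1}P-2I)=\|P^{-1/2}(P-\tilde P)\tilde P^{-1/2}\|_F^2.$$
It is unchanged when both matrices are inverted, and
$$\|P-\tilde P\|_F^2\le\|P\|\,\|\tilde P\|\,\Theta(P,\tilde P).\tag{C.2}$$
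Let $\Theta_j=\Theta(\Sigma_j,\tilde\Sigma_j)=\operatorname{tr}\{(H_j-T_j)(\tilde\Sigma_j-\Sigma_j)\}$.

The conditional score for a free entry $K_{ab}$ is a positive multiple of $\Sigma_{ab}-D_{ab}$. By (H3) and Lemma A.1, Lemma C.1 applies almost surely given $\mathcal F_{2R}$. It yields $E\operatorname{tr}\{H_j(\tilde\Sigma_j-\Sigma_j)\}\le0$. Therefore
$$E\Theta_j\le\sum_{a,b\in\partial_j}E\big[(T_j)_{ab}(\Sigma_{ab}-\tilde\Sigma_{ab})\big].\tag{C.3}$$

Fix $j<2R$ and set $u=R^{1/7}$. Let $\eta$ denote any quantity bounded by $R^Ce^{-cu}$. Call a pair $\{a,b\}\subset\partial_j$ *short* if $a\ne b$ and $|a-b|\le u$.

The diagonal terms of (C.3) vanish, since $\Sigma_{aa}$ and $\tilde\Sigma_{aa}$ both have conditional mean 1 given $\mathcal G_j$. The terms with $|a-b|>u$ contribute at most $\eta$, by (3.1), Lemma A.1 and Hölder's inequality. It remains to treat the short pairs.

### C.3. Removing the Heavy Tails

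Let $-w_{ab}$ be the off-diagonal entry of $\Sigma_{\{a,b\}}^{-1}$, and let $z$ be its $(b,b)$ entry. Then $\Sigma_{ab}=\Sigma_{aa}w_{ab}/z$.

Condition on all entries of $K$ except $K_{aa}$ and $K_{bb}$. This fixes $w=w_{ab}$. The variable $\Sigma_{aa}$ has mean 1 and is independent of $z$, whose density is proportional to $z^{n/2}\exp\{-n(z+w^2/z)/2\}$. So the conditional mean of $\Sigma_{ab}$ is
$$\phi(w)=\operatorname{sign}(w)\,\psi(n|w|),\qquad\psi=\mathsf K_{n/2}/\mathsf K_{n/2+1},$$
where $\mathsf K_\nu$ is the modified Bessel function of the second kind. Monotonicity in $\nu$ and the Bessel recurrences give
$$0\le\psi(t)\le\min(1,t/n),\qquad\dot\psi=\psi^2+(n+1)\psi/t-1.$$
Hence $|\phi|\le1$ and $\phi$ is Lipschitz. Conditioning on $\mathcal G_j$ in (C.3),
$$E\Theta_j\le2E\sum_{\{a,b\}\text{ short}}(T_j)_{ab}\{\phi(w_{ab})-\phi(\tilde w_{ab})\}+\eta.\tag{C.4}$$

Let $\mathcal E$ be the event that both of the following hold:

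- $\|K_{V_{2R}}\|\le u$ and $\|\tilde K\|\le u$.
- The sum of $r(e,e^*)$ over all short pairs $e,e^*$ at distance greater than $u$ from each other is at most 1.

By Lemma A.1, (3.1) and Markov's inequality, $P(\mathcal E^c)\le\eta$. Since $|\phi|\le1$ and the entries of $T_j$ have bounded second moments, $\mathcal E^c$ contributes at most $\eta$ to (C.4).

### C.4. Two Bounds on the Event $\mathcal E$

First we bound the differences $w_{ab}-\tilde w_{ab}$. For a short pair $e$, let $\Pi_e$ be the orthogonal projection onto the span of the two columns of $\Sigma_j^{1/2}$ indexed by $e$, and define $\tilde\Pi_e$ likewise. With $N=\Sigma_j^{-1/2}(\Sigma_j-\tilde\Sigma_j)\tilde\Sigma_j^{-1/2}$,
$$\Theta(\Sigma_e,\tilde\Sigma_e)=\|\Pi_eN\tilde\Pi_e\|_F^2\le\|\Pi_eN\|_F^2.$$

The block Gram matrix of these subspaces gives $\|\sum_e\Pi_e\|\le\max_e\sum_{e^*}r(e,e^*)$. At most $Cu^2$ short pairs lie within distance $u$ of a given one, so this norm is at most $Cu^2$ on $\mathcal E$. Also $\Sigma_e^{-1}\preceq K_e\preceq uI$, and likewise with tildes. By (C.2),
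$$\sum_{\{a,b\}\text{ short}}(w_{ab}-\tilde w_{ab})^2\le u^2\sum_e\Theta(\Sigma_e,\tilde\Sigma_e)\le Cu^4\,\Theta_j.\tag{C.5}$$

Next we bound $T_j$. Write the conditional law of $X_{\partial_{j+1}}$ given $X_{V_j}$ as $N(PX_{V_j},Q^{-1})$. The $V_j$ block of $\Sigma_{j+1}^{-1}$ is $K_{V_j}$, so $M_j=P'QP$. With $\Xi=P-\tilde P$, the chain rule for relative entropy gives, on the whole sample space,
$$\Theta_{j+1}-\Theta_j=\Theta(Q,\tilde Q)+\operatorname{tr}(\Xi'Q\,\Xi\,\tilde\Sigma_j)+\operatorname{tr}(\Xi'\tilde Q\,\Xi\,\Sigma_j)\ge0.\tag{C.6}$$
We also have the identity
$$T_j=P'(Q-\tilde Q)\tilde P+P'Q\,\Xi+\Xi'\tilde Q\tilde P.$$

On $\mathcal E$, $P'QP\preceq uI$ and $\Sigma_j\succeq I/u$, and likewise with tildes. So the squared Frobenius norm of each term of $T_j$ is at most $u^2$ times the corresponding term of (C.6). Thus
$$\|T_j\|_F^2\le3u^2(\Theta_{j+1}-\Theta_j).\tag{C.7}$$

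### C.5. Iteration

By (C.5), (C.7) and the Cauchy–Schwarz inequality, twice the sum in (C.4) is bounded on $\mathcal E$ by
$$Cu^3\{\Theta_j(\Theta_{j+1}-\Theta_j)\}^{1/2}\le\tfrac12\Theta_j+Cu^6(\Theta_{j+1}-\Theta_j).$$
Lemma A.1 and Hölder's inequality give $E\Theta_j\le CR^4$ for all $j\le2R$. We may therefore rearrange (C.4) to obtain
$$E\Theta_j\le(1-cu^{-6})\,E\Theta_{j+1}+\eta.$$
Iterating from $j=2R-1$ down to $j=R+1$,
$$E\Theta_{R+1}\le R^C\big(e^{-cR/u^6}+e^{-cu}\big)\le C\exp(-cR^{1/7}).$$

Finally, $K_{V_R}-\tilde K_{V_R}$ is a block of $\Sigma_{R+1}^{-1}-\tilde\Sigma_{R+1}^{-1}$. By (C.2), its squared Frobenius norm is at most $\|K_{V_{2R}}\|\,\|\tilde K\|\,\Theta_{R+1}$. The Cauchy–Schwarz inequality and Lemma A.1 give (C.1). ∎

## Appendix D. Proof of Theorem 3.4

We work in the stationary limit. For finitely supported $\chi$, inequality (A.2) and Lemma A.2 involve finitely many entries, where $\Sigma_{U|V\setminus N}$ is read as a block of $K_N^{-1}$. The same is true of Lemma B.2 with $k=1$ and $L_1=\emptyset$. These statements, and $E\kappa_i\le EK_{ii}$, pass to the limit by Theorem 3.3, Fatou's lemma and the uniform integrability supplied by Lemma A.1.

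Let $\bar\kappa$ be the sum of $E\kappa_i$ over one site. In (A.2), take $\chi$ to be the indicator of a square and let its side grow. The boundary terms are negligible, so $\bar\kappa\le C_1/\epsilon$ with $C_1=C_1(n,q)$.

*A sufficient condition.* For a cell $U$ of side $\ell$, put
$$a=\ell^{-2}\exp E\log\Lambda(U),\qquad\Lambda^0=\lambda_{\max}(\Delta_{U^+}K_{U^+}^{-1}).$$
Lemma A.2, with $N=U^+$ and the cutoff from Lemma B.3, gives
$$\Lambda(U)\le\Big\{1+\frac m{2\ell^2}\sum_{W\subset U^+}\Lambda(W)\Big\}\Lambda^0,$$
where the sum is over the nine cells of $U^+$. By Lemma B.2 and stationarity, there is $b=b(n,q)$ such that all nine values $\Lambda(W)/\ell^2$ lie in $[a/b,ab]$ with probability greater than $1/2$.

Fix $\tau=\tau(n,q)>0$ with $10mb^2\tau\le1$ and $2b\tau<a_0$. Suppose that
$$P(\Lambda^0\le\tau\ell^2)\ge1/2.\tag{D.1}$$
The two events then intersect, so $a/b\le(1+5mab)\tau$. It follows that $a\le2b\tau<a_0$. For fixed finite $A$ and $B$, the hypothesis of Lemma B.3 therefore holds in all sufficiently large regions. Hence (3.1) holds in the limit with $\xi=\ell$.

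*Counting scales.* Suppose that (D.1) fails for each of $\ell=2,4,\dots,2^h$. Take a square $\Omega$ of side $L=2^{h+2}$. Let $\mathcal N(t)$ be the number of eigenvalues of $\Delta_\Omega^{1/2}\Sigma_\Omega\Delta_\Omega^{1/2}$ exceeding $t$.

For each such $\ell$, the square contains $(L/4\ell)^2$ mutually non-adjacent translates of $U^+$. If $B$ is their union, then $\Sigma_B\succeq K_B^{-1}$, and $K_B^{-1}$ is block diagonal. By the minimax principle,
$$E\mathcal N(\tau\ell^2)\ge L^2/(32\ell^2).$$
Integrating over the disjoint intervals $(\tau\ell^2/4,\tau\ell^2]$,
$$L^2\bar\kappa=\int_0^\infty E\mathcal N(t)\,dt\ge\frac{3h\tau L^2}{128}.$$
So $h\le43\bar\kappa/\tau$, and (D.1) holds for some $\ell\le2^{1+43\bar\kappa/\tau}$. Since $\epsilon\le1$, this is at most $\exp(C_0/\epsilon)$. ∎

## References

Aizenman, M., Schenker, J. H., Friedrich, R. M. and Hundertmark, D. (2001). Finite-volume fractional-moment criteria for Anderson localization. *Comm. Math. Phys.* 224.

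Atay-Kayis, A. and Massam, H. (2005). A Monte Carlo method for computing the marginal likelihood in nondecomposable Gaussian graphical models. *Biometrika* 92.

Barraquand, G. and Ouyang, Z. (2025). Stationary inverse-Wishart polymers. arXiv:2511.14375.

Bauerschmidt, R., Crawford, N. and Helmuth, T. (2021). Percolation transition for random forests in $d\ge3$. arXiv:2107.01878.

Bauerschmidt, R., Crawford, N., Helmuth, T. and Swan, A. (2021). Random spanning forests and hyperbolic symmetry. *Comm. Math. Phys.* 381.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.

Crawford, N. (2019). Supersymmetric hyperbolic σ-models and decay of correlations in two dimensions. arXiv:1912.05817.

Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* 21.

Ding, J., Huang, F. and Yang, P. (2026). Exponential decay for the two-dimensional Heisenberg model. arXiv:2611.04908.

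Disertori, M., Durán Fernández, J. and Fresta, L. (2026). Exponential decay of correlations at high temperature in $H^{2|2n}$ nonlinear sigma models. arXiv:2603.26157.

Dobra, A., Lenkoski, A. and Rodriguez, A. (2011). Bayesian inference for general Gaussian graphical models with application to multivariate lattice data. *J. Amer. Statist. Assoc.* 106.

Fox, E. B. and West, M. (2011). Autoregressive models for variance matrices: stationary inverse Wishart processes. arXiv:1107.5239.

Funaki, T. and Spohn, H. (1997). Motion by mean curvature from the Ginzburg–Landau $\nabla\phi$ interface model. *Comm. Math. Phys.* 185.

Knothe, H. (1957). Contributions to the theory of convex bodies. *Michigan Math. J.* 4.

Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.* 1.

McBryan, O. A. and Spencer, T. (1977). On the decay of correlations in SO(n)-symmetric ferromagnets. *Comm. Math. Phys.* 53.

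Mohammadi, R., Massam, H. and Letac, G. (2023). Accelerating Bayesian structure learning in sparse Gaussian graphical models. *J. Amer. Statist. Assoc.* 118.

OpenAI (2026). Exponential decay in two-dimensional classical O(n) models. Preprint, github.com/openai/math.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Roverato, A. (2002). Hyper inverse Wishart distribution for non-decomposable graphs and its application to Bayesian inference for Gaussian graphical models. *Scand. J. Statist.* 29.

Sabot, C., Tarrès, P. and Zeng, X. (2017). The vertex reinforced jump process and a random Schrödinger operator on finite graphs. *Ann. Probab.* 45.

Simon, B. (1983). Semiclassical analysis of low lying eigenvalues, I. *Ann. Inst. H. Poincaré A* 38.

Smith, T. R., Wakefield, J. and Dobra, A. (2015). Restricted covariance priors with applications in spatial statistics. *Bayesian Anal.* 10.

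Wilson, A. G. and Ghahramani, Z. (2011). Generalised Wishart processes. arXiv:1101.0240.
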